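# A short proof of the local oracle property in subgroup analysis for heterogeneous additive partially linear models

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The local oracle property follows from one exact identity and one first-moment bound.
- With bounded, nondegenerate linear covariates, its proof needs only second moments of the errors and regression functions.
- Under the same hypotheses, with SCAD or MCP and at least two subgroups, the oracle estimator is asymptotically not a global minimizer.

**Abstract.** Liu and Lin (2019) identify subgroups in a heterogeneous additive partially linear model by a concave fusion criterion. Their main theorem says that the oracle estimator is a local minimizer with probability tending to one, provided that the tuning parameter dominates the estimation error and the subgroup centers are separated by a sufficient multiple of it. We give a short, self-contained proof. It assumes independent observations, bounded and nondegenerate linear covariates of fixed dimension, and bounded second moments of the errors and regression functions. It uses no Taylor expansion and no exponential inequality, and it accounts for the dependence created by projecting out the linear covariates. We also show that, for SCAD and MCP with at least two subgroups, "local" cannot be replaced by "global".

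*Keywords:* Subgroup; B-spline; Concave fusion; Oracle property; Local minimizer

## 1. Introduction

This paper concerns the oracle property of concave fusion in a semiparametric model. Subgroup analysis asks which members of a population share a regression function, a question that arises when treatments or marketing strategies are tailored to individuals. Concave fusion does not require the number of subgroups to be specified, and the oracle property is its main theoretical support.

Ma and Huang (2017) established this property for subject-specific intercepts, and Ma et al. (2020) extended it to vector coefficients. Liu and Lin (2019) considered the model

$$y_i=x_i^T\beta^0+g_i(z_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $x_i\in R^q$, $z_i\in[0,1]^p$, and each $g_i$ is a constant plus an additive function. The indices are partitioned into unknown subgroups $\mathcal G_1,\dots,\mathcal G_K$, with $g_i=f_k$ on $\mathcal G_k$. Their main result, Theorem 3, is worded in terms of estimators obtained by minimizing a penalized criterion. The text following it and its proof specify the meaning: the oracle estimator is a strict *local* minimizer with probability tending to one. This is the statement we prove. The global reading is false (Proposition 1).

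The existing proof follows Ma et al. (2020). It bounds the oracle error by an exponential inequality, maps each competitor to a vector that is constant on subgroups, and makes two comparisons on two neighborhoods. The second comparison needs a Taylor expansion of the penalty and another tail bound. The two-comparison scheme remains in use for related criteria (Yoshida et al., 2026; Teng et al., 2026). For model (1.1), the concentration step also has a gap. It applies Bernstein's inequality to variables that need not be bounded, and that are dependent because the linear covariates have been projected out.

Our proof has two steps. First, a single bound in expectation controls centered sums over the blocks of any fixed partition. We apply it to the singletons and to the subgroups. Second, the increment of the criterion at the oracle estimator is written exactly as a sum of nonnegative terms. The resulting theorem needs neither sub-Gaussian errors nor a logarithmic factor in the tuning parameter.

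The second step adapts known ideas. Its pairwise identity is the elementary formula for a sample covariance, which also occurs in the proof of Liu and Lin (2019). Its condition, that the tuning parameter exceed the diameter of a subgroup divided by its size, comes from convex clustering (Panahi et al., 2017; Sun et al., 2021; see also Zhu et al., 2014). Li and Li (2026) use a similar pairwise lower bound for convex fusion, and Shin and Park (2026) obtain strict local minimality from a single expansion for coordinatewise SCAD. Comparing sample residuals with population residuals, as in our first step, is standard for partially linear models (Robinson, 1988). Our contribution is the moment bound for the dependent variables and the short complete proof it permits.

Section 2 describes the criterion and Section 3 states the results. The whole proof of the main theorem is in Appendices A.1 and A.2. The remaining appendices prove complements.

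## 2. Methodology

### 2.1. Spline approximation

Let $B(z)\in R^d$, $d=N_np+1$, consist of the constant 1 and $N_n=J_n+l$ normalized B-splines for each coordinate of $z$. The splines have degree $l$ and $J_n$ internal knots. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and put $b=\sup_z\|B(z)\|$. The B-splines in each coordinate are nonnegative with sum at most one, so $b\le\sqrt{p+1}$.

Let $\mathbf X$ and $\mathbf B$ have rows $x_i^T$ and $B(z_i)^T$, and let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf X$. Put $\widetilde y=(\mathbf I-\mathbf P)y$ and $\widetilde{\mathbf B}=(\mathbf I-\mathbf P)\mathbf B$, with rows $\widetilde B_i^T$.

### 2.2. Subgroup identification procedure

With $U_i=\widetilde B_i\widetilde y_i$, criterion (2.4) of Liu and Lin (2019) is

$$L_n(\theta)=\frac12\sum_{i=1}^n\|U_i-\theta_i\|^2+\sum_{i<j}p_\lambda(\|\theta_i-\theta_j\|),\qquad \theta_i\in R^d, \tag{2.1}$$

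where $p_\lambda$ is a penalty such as SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). Subjects with equal fitted $\theta_i$ form a subgroup. Given a partition, $\beta^0$ and the $f_k$ are refitted by least squares, with a common linear coefficient and separate spline coefficients in each subgroup.

Write $m_k=|\mathcal G_k|$ and $m=\min_km_k$. The oracle estimator $\widehat\theta^{or}$ consists of the true subgroup means:

$$\widehat\theta_i^{or}=\widehat\xi_k=\frac1{m_k}\sum_{j\in\mathcal G_k}U_j,\qquad i\in\mathcal G_k.$$

## 3. Theoretical properties

We use the following conditions.

**(A1)** The partition is nonrandom, the triples $(x_i,z_i,\epsilon_i)$ are independent, and the $(x_i,z_i)$ are copies of $(x,z)$. Each $\epsilon_i$ is independent of $(x_i,z_i)$, with mean zero and variance $\sigma^2$. Moreover, $\tau^2=\sigma^2+\max_kE[f_k(z)^2]<\infty$.

**(A2)** The matrix $\Psi=E[xx^T]$ is nonsingular, and $x^T\Psi^{-1}x\le M^2$ almost surely.

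**(A3)** The penalty satisfies $p_\lambda(0)=0$ and $\liminf_{t\downarrow0}p_\lambda(t)/t\ge\lambda>0$. It is constant on $[a\lambda,\infty)$ for a fixed $a>0$.

Condition (A1) is the sampling model of Liu and Lin (2019). Their Conditions (C2) and (C3) imply (A2), with $M$ bounded for fixed $q$, and their (C5) implies (A3). In asymptotic statements we take $q$ fixed and $\tau$ bounded. These conventions are implicit in their paper, whose proof treats the entries of $U_i$ themselves as bounded by a constant. The number $K$ of subgroups may grow with $n$.

Let $\theta_i^0=E[U_i]$. The errors contribute nothing to this expectation, and the covariates are exchangeable, so $\theta_i^0$ has a common value $\xi_k^0$ on $\mathcal G_k$. Define

$$a_n=\min_{s\ne t}\|\xi_s^0-\xi_t^0\|,\qquad \delta_n=\frac{M^2b\tau\sqrt n}{m},\qquad \phi_n=\frac{c\sqrt{N_np\,n\log n}}{m},$$

with $a_n=\infty$ if $K=1$. Here $c>0$ is a constant and $\phi_n$ is the rate of Liu and Lin (2019). If $M$ and $\tau$ are bounded, then $\delta_n=o(\phi_n)$.

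**Theorem 1.** *Under (A1) and (A2), every nonrandom partition $\mathcal S$ of $\{1,\dots,n\}$ satisfies*

$$E\max_{S\in\mathcal S}\Big\|\sum_{i\in S}(U_i-\theta_i^0)\Big\|\le10M^2b\tau\sqrt n=10m\delta_n.$$

In particular, $E\max_i\|\widehat\theta_i^{or}-\theta_i^0\|\le10\delta_n$. This bound takes the place of the tail estimate in Theorem 2 of Liu and Lin (2019), which we neither use nor reprove.

**Theorem 2 (local oracle property).** *Assume (A1)–(A3) and $a_n>a\lambda$. With probability at least*

$$1-\frac{40\,\delta_n}{\min(\lambda,\ a_n-a\lambda)},$$

*$\widehat\theta^{or}$ is a strict local minimizer of $L_n$, and $\widehat\xi_1,\dots,\widehat\xi_K$ are distinct. In particular, suppose that $M$ and $\tau$ are bounded, $a_n>C\lambda$ for a constant $C>a$, and $\lambda\gg\phi_n$. Then this probability tends to one.*

The last assertion is Theorem 3 of Liu and Lin (2019). Their unspecified constant $C$ may be any number above $a$, and $\lambda\gg\phi_n$ may be weakened to $\lambda\gg\delta_n$. For fixed $K$ and $p$ and subgroups of comparable size, the requirement becomes $\lambda\gg n^{-1/2}$.

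**Remark 1.** Liu and Lin (2019) also write the centers as $E[\widetilde B_1\widetilde B_1^T]\alpha_k^0$, where $\alpha_k^0$ is the true spline coefficient. This need not equal $\xi_k^0$, but the choice does not matter. Assume (A1) and (A2) with $M$ and $\tau$ bounded. Assume also that $\max_k\sup_z|B(z)^T\alpha_k^0-f_k(z)|=O(m^{-1/2})$, as follows from their spline approximation bound and their (C1). Then the two versions differ by $o(\phi_n)$, uniformly in $k$. Hence the last assertion of Theorem 2 holds with either definition of $a_n$.

**Proposition 1.** *Assume (A1) and (A2), let $K\ge2$, and let $p_\lambda$ be SCAD or MCP. If $a_n>C\lambda$ for a constant $C>a$ and $\lambda\gg\delta_n$, then*

$$\Pr\{L_n(0)<L_n(\widehat\theta^{or})\}\to1.$$

Thus the oracle property is necessarily local. It does not say that an algorithm will find this particular minimizer. Teng et al. (2026) give a related warning about exact recovery when mixture components overlap.

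For the refitted estimators we need two more conditions, corresponding to (C1), (C4) and (C6) of Liu and Lin (2019).

**(A4)** The function $E(x\mid z)$ is additive. Its components and those of the $f_k$ have $r$th derivatives that are Hölder of order $\nu\in(0,1]$, with a common constant, where $\kappa=r+\nu>1.5$. The fixed degree satisfies $l\ge r$, the knot spacing is $O(1/J_n)$, and $(\max_km_k)^{1/(2\kappa)}\le J_n\le m^{1/3}$. The matrix $\Phi=E[\operatorname{Var}(x\mid z)]$ is nonsingular.

**(A5)** For some $c_3>0$, $\Pr(|u^T\epsilon|>t\|u\|)\le2e^{-c_3t^2}$ for all $u\in R^n$ and $t>0$.

**Corollary 1.** *Assume (A1)–(A5) and the hypotheses of the last assertion of Theorem 2. Let $p$, $\sigma$ and the law of $(x,z)$ be fixed. The estimators refitted on the true partition, and hence those refitted on the partition given by the local minimizer in Theorem 2, satisfy*

$$\sqrt n(\widehat\beta-\beta^0)\xrightarrow{d}N(0,\sigma^2\Phi^{-1}),\qquad \max_k\sum_{i\in\mathcal G_k}\{\widehat f_k(z_i)-f_k(z_i)\}^2=O_p(J_n).$$

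These give the conclusions of Corollary 1 of Liu and Lin (2019). We include a direct proof, which is the classical projection argument for series estimators (Donald and Newey, 1994; Li, 2000).

## Appendix. Proofs of main results

### A.1. Proof of Theorem 1

Replacing $x_i$ by $\Psi^{-1/2}x_i$ does not change $\mathbf P$. We may therefore assume $E[xx^T]=\mathbf I$ and $\|x\|\le M$, so that $1\le q\le M^2$.

**Lemma 1.** *Let $V$ be a square-integrable random matrix with rows $v_i^T$, such that the pairs $(x_i,v_i)$ are independent. Put $V^*=V-n^{-1}\mathbf XE[\mathbf X^TV]$. Then*

$$E\|V^*\|^2\le E\|V\|^2,\qquad E\|(\mathbf I-\mathbf P)V-V^*\|^2\le\frac{4M^4}{n}E\|V\|^2.$$

**Proof.** We have $E[\mathbf X^TV^*]=0$, so the first inequality follows from Pythagoras' theorem. Also $(\mathbf I-\mathbf P)V-V^*=-\mathbf PV^*$.

Let $D=n^{-1}\sum_j(x_jx_j^T-\mathbf I)$. Each nonzero eigenvalue $t$ of $n^{-1}\mathbf X\mathbf X^T$ is an eigenvalue of $\mathbf I+D$, so $1\le2t+(t-1)^2\le2t+\|D\|^2$. Hence $\mathbf P\preceq2n^{-1}\mathbf X\mathbf X^T+\|D\|^2\mathbf I$, and

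$$\|\mathbf PV^*\|^2\le\frac2n\|\mathbf X^TV^*\|^2+\|D\|^2\|V^*\|^2.$$

The sum $\mathbf X^TV^*=\sum_ix_iv_i^{*T}$ has independent terms and mean zero, so $E\|\mathbf X^TV^*\|^2\le M^2E\|V^*\|^2$.

Next expand $\|D\|^2$ in $E[\|D\|^2\|v_i^*\|^2]$. Every cross term vanishes, because one of its two indices differs from $i$, and the corresponding factor is centered and independent of the rest. Since $\|x_jx_j^T-\mathbf I\|^2\le M^4+q\le2M^4$, the diagonal terms total at most $2M^4n^{-1}E\|v_i^*\|^2$. Summing over $i$ and adding the two bounds proves the lemma. ∎

Let $w_i=g_i(z_i)+\epsilon_i$, so that $\widetilde y=(\mathbf I-\mathbf P)w$ and $E\|w\|^2\le n\tau^2$. Apply Lemma 1 to $w$ and to $\mathbf B$. The vectors $U_i^*=B_i^*w_i^*$ are independent, and

$$U_i-U_i^*=\widetilde B_i(\widetilde y_i-w_i^*)+(\widetilde B_i-B_i^*)w_i^*.$$

Since $\|\widetilde{\mathbf B}\|\le b\sqrt n$, the Cauchy–Schwarz inequality and the lemma give

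$$E\sum_i\|U_i-U_i^*\|\le b\sqrt n\cdot2M^2\tau+2M^2b\cdot\tau\sqrt n=4m\delta_n. \tag{A.1}$$

For fixed $u$ we have $\|E[B(z)x^T]u\|\le bE|x^Tu|\le b\|u\|$. Thus $B_i^*=B(z_i)-E[B(z)x^T]x_i$ has norm at most $2Mb$, and

$$\sum_iE\|U_i^*\|^2\le4M^2b^2n\tau^2\le(2m\delta_n)^2. \tag{A.2}$$

Bounding a maximum of squares by their sum and using independence, we obtain

$$E\max_{S\in\mathcal S}\Big\|\sum_{i\in S}(U_i^*-EU_i^*)\Big\|\le\Big(\sum_iE\|U_i^*\|^2\Big)^{1/2}\le2m\delta_n.$$

By (A.1), replacing $U_i^*-EU_i^*$ with $U_i-EU_i$ adds at most $8m\delta_n$. ∎

### A.2. Proof of Theorem 2

Let $R_1$ and $R_2$ be the maxima in Theorem 1 for the partition into singletons and the partition into subgroups. By Markov's inequality, with the stated probability,

$$2(R_1+R_2)/m<\min(\lambda,\ a_n-a\lambda).$$

On this event,

$$\|U_i-U_j\|\le2R_1<m_k\lambda\quad(i,j\in\mathcal G_k),\qquad \|\widehat\xi_s-\widehat\xi_t\|\ge a_n-\frac{2R_2}{m}>a\lambda\quad(s\ne t). \tag{A.3}$$

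Fix such a sample and perturb $\widehat\theta^{or}$ by $h=(h_1,\dots,h_n)$. For small $h$, (A3) and the second part of (A.3) show that the penalties between subgroups do not change. Within a subgroup,

$$\sum_{i\in\mathcal G_k}(U_i-\widehat\xi_k)^Th_i=\frac1{m_k}\sum_{i,j\in\mathcal G_k}(U_i-U_j)^Th_i=\frac1{m_k}\sum_{\substack{i,j\in\mathcal G_k\\ i<j}}(U_i-U_j)^T(h_i-h_j).$$

Expanding the squares in (2.1) therefore gives the exact identity

$$L_n(\widehat\theta^{or}+h)-L_n(\widehat\theta^{or})=\frac12\sum_i\|h_i\|^2+\sum_k\sum_{\substack{i,j\in\mathcal G_k\\ i<j}}\Big\{p_\lambda(\|h_i-h_j\|)-\frac{(U_i-U_j)^T(h_i-h_j)}{m_k}\Big\}.$$

Since $\|U_i-U_j\|/m_k<\lambda$, Condition (A3) makes each of the finitely many braces nonnegative for small $h$. The increment is then at least $\frac12\sum_i\|h_i\|^2$, so $\widehat\theta^{or}$ is a strict local minimizer. The $\widehat\xi_k$ are distinct by (A.3).

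Under the hypotheses of the last assertion, $\min(\lambda,a_n-a\lambda)\ge\min(1,C-a)\lambda\gg\delta_n$, so the probability tends to one. ∎

### A.3. Proof of Remark 1

Since $E[B_i^*x_i^T]=0$, we have $EU_i^*=E[B_1^*f_k(z_1)]$ for $i\in\mathcal G_k$. Summing over $\mathcal G_k$ and using (A.1) gives

$$\|\xi_k^0-E[B_1^*f_k(z_1)]\|\le4\delta_n. \tag{A.4}$$

Apply (A.4) also to the noiseless model with one subgroup and regression function $s_k=B^T\alpha_k^0$. Its center is exactly $E[\widetilde B_1\widetilde B_1^T]\alpha_k^0$, which is therefore within $O(b/\sqrt n)$ of $E[B_1^*s_k(z_1)]$. Finally, $\|E[B_1^*(s_k-f_k)(z_1)]\|=O(b/\sqrt m)$. All three errors are $O(b\sqrt n/m)=o(\phi_n)$. ∎

### A.4. Proof of Proposition 1

For both penalties, $p_\lambda\ge0$ and $p_\lambda(a\lambda)\ge\lambda^2/2$. On the event (A.3), at least $m^2$ pairs pay the constant penalty, so $2L_n(\widehat\theta^{or})\ge m^2\lambda^2$. On the other hand, (A.1) and (A.2) give

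$$E\sqrt{2L_n(0)}\le E\Big(\sum_i\|U_i^*\|^2\Big)^{1/2}+E\sum_i\|U_i-U_i^*\|\le6m\delta_n.$$

Thus $\Pr\{2L_n(0)\ge m^2\lambda^2\}\le6\delta_n/\lambda\to0$. ∎

The hypotheses are not vacuous. Take two equal subgroups with $f_1=1$ and $f_2=-1$, let $p=q=1$, and let $x$ be a fair sign independent of a uniform $z$. Then (A.4) gives $a_n\ge2-8\delta_n$. If $J_n\le m^{1/3}$, then $\phi_n\to0$, so any small constant $\lambda$ qualifies.

### A.5. Proof of Corollary 1

By Theorem 2 it suffices to treat the true partition. We first note that $m\gg\sqrt n$. This is clear if $K=1$. Otherwise (A.4) gives $a_n=O(1+\sqrt n/m)$, while by hypothesis $a_n\gg\sqrt n/m$. Also $Kd=O(nm^{-2/3})=o(n)$.

Let $\Pi$ be the orthogonal projection onto the vectors that, on each $\mathcal G_k$, have the form $B(z_i)^T\alpha_k$. It is block diagonal, with blocks $\Pi_k$ of rank at most $d$. Put $H=\mathbf I-\Pi$ and $g=(g_i(z_i))_i$. Write $\mathbf X=\Gamma+W$, where $\Gamma$ has rows $E(x_i\mid z_i)^T$.

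A function with the smoothness in (A4) is uniformly within $O(J_n^{-\kappa})$ of a spline of degree $l\ge r$ with knot spacing $O(1/J_n)$ (de Boor, 2001, p. 149). Hence

$$\|Hg\|^2+\|H\Gamma\|^2=O(nJ_n^{-2\kappa})=O(n/m)=o(\sqrt n).$$

Given the $z_i$, the rows of $W$ are independent, centered and bounded. It follows that $E\|\Pi W\|^2=O(Kd)=o(n)$ and $E\|W^THg\|^2=o(\sqrt n)$. Since $H\mathbf X-W=H\Gamma-\Pi W$, we have $E\|H\mathbf X-W\|^2=o(n)$. Therefore

$$n^{-1}\mathbf X^TH\mathbf X\xrightarrow{p}\Phi,\qquad \mathbf X^TH\epsilon=W^T\epsilon+o_p(\sqrt n),\qquad \mathbf X^THg=(H\Gamma)^THg+W^THg=o_p(\sqrt n),$$

where the middle relation follows by computing the variance given the covariates. Now $\widehat\beta-\beta^0=(\mathbf X^TH\mathbf X)^{-1}\mathbf X^TH(g+\epsilon)$, and Lyapunov's theorem for $W^T\epsilon$ gives the normal limit.

The vector of errors $\widehat f_k(z_i)-f_k(z_i)$ equals $-Hg-\Pi\mathbf X(\widehat\beta-\beta^0)+\Pi\epsilon$. On $\mathcal G_k$, the first two terms have squared norms $O(m_kJ_n^{-2\kappa})=O(1)$ and $O_p(1)$, uniformly in $k$.

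For the third term, the unit sphere in the range of $\Pi_k$ has a $1/2$-net with at most $5^d$ points, by the usual volume comparison. The norm of a vector in that range is at most twice its largest inner product with a point of the net. Conditioning on the covariates and using (A5) gives

$$\Pr\Big(\max_k\|\Pi_k\epsilon_{\mathcal G_k}\|>2t\Big)\le2K5^de^{-c_3t^2}.$$

Both $d$ and $\log K$ are $O(J_n)$, because $J_n\ge m^{1/(2\kappa)}$ and $m\gg\sqrt n$. Taking $t^2$ to be a large multiple of $J_n$ completes the proof. ∎
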